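# Adaptive Sensing of Parallel Gaussian Sources: Half the Rate at High Resolution When Precision Costs Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery-limited sensor must decide how to measure its sources as well as how to describe them. For Gaussian sources the measurements are usually fixed in advance, since the error covariance left by a linear measurement does not depend on its outcome. In this paper, the trade-off among rate, mean squared error and average sensing energy is studied for a sensor that may take arbitrary adaptive linear measurements of each of several independent memoryless Gaussian sources. The sensor pays a constant cost for each dimension it measures, and a cost proportional to the precision of each measurement. The rate-distortion function is determined to within 1.2 bits per sensed sample, for all variances, costs and budgets. If precision is free, the bounds coincide, and the fractional sampling scheme of Liu, Simeone and Erkip is optimal among all adaptive schemes. If precision has a positive cost for every source, non-adaptive sensing is strictly suboptimal at every nontrivial distortion. Moreover, it needs twice the optimal rate as the distortion approaches the least value that the energy permits. For a single source with no constant cost, the excess distortion then falls by 12 dB per bit instead of 6. Extensions to correlated sources are proved when either of the two costs is zero.

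**Index Terms:** Wireless sensor networks, adaptive sensing, indirect source coding, quantization, rate-distortion theory.

## I. Introduction

A sensor node spends energy both on acquiring information and on delivering it. Liu, Simeone and Erkip [1] studied this trade-off for parallel Gaussian sources. In their scheme, a fraction of the samples of each source is measured without noise, at a constant cost per sample, and is then compressed. They asked for more accurate models, in which the sensing cost depends on the rate and on the target distortion.

Thermal noise gives one such dependence. Integrating a noisy signal for twice as long takes twice the energy and doubles the precision, that is, the inverse of the noise variance. The usual way to analyze such a sensor is to choose a precision for each sample and apply the indirect rate-distortion function of Dobrushin and Tsybakov [2] and Wolf and Ziv [3].

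Both analyses fix the measurements before any outcome is seen. They therefore leave open whether they describe the fundamental limit of an energy-constrained sensor. We show that the first does and that the second does not.

### A. Contributions

We consider a sensor that chooses, in view of all earlier outcomes, which source to measure next, along which linear combination of its samples, and with what precision. We obtain single-letter lower and upper bounds on the rate-distortion function that differ by at most 1.2 bits per sensed sample (Proposition 1). When precision is free the bounds agree, which gives a converse for the scheme of [1] against all adaptive sensors.

When precision costs energy for every source, we show that the optimal rate is asymptotically one half of the best non-adaptive rate as the distortion approaches its floor (Proposition 2). The scheme that achieves this is scalar: it stops measuring a sample when the running estimate reaches a quantization point. The converse shows that no adaptive linear scheme, with any block length, improves on the factor of two. Under the same assumption, adaptation strictly lowers the rate at every distortion between the floor and the total variance (Proposition 3). Finally, we treat correlated sources, measured jointly, when only one of the two costs is present (Proposition 4).

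### B. Related Work

Fractional sampling, with the samples selected in advance, was extended to function computation in [4] and to delay and buffer constraints in [5]. The indirect rate-distortion function is used for energy management in [6]. Kipnis, Eldar and Goldsmith [7] found the least distortion of a stationary Gaussian source under joint sampling and rate constraints, for non-adaptive linear samplers. Selection of source components before compression is studied in [8], and costly actions that produce side information in [9].

Without a rate constraint, the optimal time for which to observe a Gaussian variable in white noise is deterministic (see, e.g., [10]). Sending a message when a process reaches a threshold is the idea of level-triggered sampling [11], [12]. There the process is observed for free and must be tracked in real time, whereas here the source is static, observation is costly, and delay is unrestricted. Our stopping rule is an elementary Skorokhod embedding (see [13]), combined with the entropy-coded dithered lattice of [14].

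Our converse compares a martingale with a Gaussian vector. Stopping a martingale and adding a Gaussian term to complete its covariance is a standard device in martingale limit theory (see [15] and the references there), and a related coupling appears in [16]. We need a version with no loss in the dimension, and obtain it by stopping one direction at a time, in the spirit of Cuculescu's projections [17].

Section II states the model. Section III gives the bounds, Section IV quantifies the gain from adaptation, and Section V treats correlated sources. Section VI concludes, and the proofs are in the appendices.

## II. Problem Formulation

There are $Q$ independent sources. Source $k$ is a vector $X_k$ of $n$ independent $\mathcal N(0,\sigma_k^2)$ samples, with $\sigma_k^2>0$. We write $D_{\max}=\sum_k\sigma_k^2$. Logarithms are binary unless written $\ln$, and $0\cdot\infty=0$.

### A. Adaptive Sensing and Communication

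The sensor and the destination share a random seed $U$, independent of the sources and the noise. Sensing takes any finite number $N$ of steps. At step $j$ the sensor either idles or chooses a source $k_j$, a unit vector $h_j\in\mathbb R^n$ and a precision $s_j\in(0,\infty]$. The choice is a measurable function of $(U,Y_1,\dots,Y_{j-1})$. The sensor observes

$$Y_j=h_j^TX_{k_j}+Z_j/\sqrt{s_j},$$

where the $Z_j$ are independent standard Gaussian noises. Let $r_k$ be the dimension of the span of the vectors used on source $k$. The sensing energy is

$$\frac1n\,\mathbb E\sum_{k=1}^Q\Big(\epsilon_kr_k+a_k\sum_{j:\,k_j=k}s_j\Big),\tag{1}$$

where $\epsilon_k,a_k\ge0$. For a sensor that measures individual samples, $r_k$ is the number of samples measured. Thus $\epsilon_k$ is the constant cost of [1], and $a_k$ is the cost of precision. No other processing is charged.

After sensing, the sensor sends one of $2^{nR}$ indices. From the index and $U$, the destination forms estimates $\hat X_k$. The distortion is $\frac1n\sum_k\mathbb E\|X_k-\hat X_k\|^2$.

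We define $R(D,E)$ as the infimum of those $R$ for which some sequence of codes has rate, distortion and energy at most $R+o(1)$, $D+o(1)$ and $E+o(1)$.

### B. Fixed Sensing

A sensor is *fixed* if its choices depend on $U$ only. Restricting to fixed sensors defines $R_{\rm fix}(D,E)$.

Suppose that samples of variance $\sigma^2$ are each measured with precision $1/v-1/\sigma^2$, so that their posterior variance is $v$. By [2], [3], the least rate that reproduces them with distortion $v+x$ is

$$\rho^{\rm fix}(v,x)=\frac12\log^+\frac{\sigma^2-v}{x}.\tag{2}$$

A *design* assigns to source $k$ a sensed fraction $\theta_k\in[0,1]$, a posterior variance $v_k$ and an excess distortion $x_k\ge0$. We require $v_k=0$ if $a_k=0$, and $0<v_k\le\sigma_k^2$ otherwise. A design is *feasible* for $(D,E)$ if

$$\sum_k\big[(1-\theta_k)\sigma_k^2+\theta_k(v_k+x_k)\big]\le D,\qquad
\sum_k\theta_k\Big[\epsilon_k+a_k\Big(\frac1{v_k}-\frac1{\sigma_k^2}\Big)\Big]\le E.\tag{3}$$

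Let $D_\infty(E)$ be the least $D$ for which a feasible design exists. Fixed sensors approach this floor as the rate grows, and Appendix A shows that no adaptive sensor goes below it.

Throughout, we assume $E>0$ and $D>D_\infty(E)$. Some fixed sensor then meets both constraints strictly at a finite rate. By time sharing with it, we may impose the distortion and energy constraints exactly in all converse proofs.

## III. The Rate-Distortion-Energy Trade-off

This section bounds $R(D,E)$ for arbitrary parameters. For a source of variance $\sigma^2$, define

$$\rho(v,x)=\frac12\log^+\frac{\sigma^2-v}{x+\sqrt{vx}},\tag{4}$$

with $\rho=\rho^{\rm fix}=0$ if $v=\sigma^2$. We write $\rho_k$ when $\sigma^2=\sigma_k^2$.

**Proposition 1.** *Let $\gamma_k=1.2$ if $a_k>0$, and $\gamma_k=0$ if $a_k=0$. Then*

$$\inf\sum_k\theta_k\,\rho_k(v_k,x_k)\ \le\ R(D,E)\ \le\ \inf\sum_k\theta_k\big[\rho_k(v_k,x_k)+\gamma_k\big],\tag{5}$$

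*where both infima are over the designs feasible for $(D,E)$. The upper bound is achieved by sensors that measure one sample at a time.*

*Proof.* The lower bound is proved in Appendix A. For the upper bound, sense a fraction $\theta_k$ of source $k$. If $a_k=0$, measure these samples exactly and use an ordinary rate-distortion code [18]. If $a_k>0$, use Lemma 1 below. ∎

**Corollary 1.** *If $a_k=0$ for all $k$, then $R(D,E)=R_{\rm fix}(D,E)$. The least distortion of any adaptive sensor at rate $R$ is*

$$\min\sum_k\sigma_k^2\big(1-\theta_k+\theta_k2^{-2R_k/\theta_k}\big),$$

*subject to $\sum_k\theta_k\epsilon_k\le E$ and $\sum_kR_k\le R$.*

This is the optimization problem studied in [1]. The solutions found there are therefore optimal even among sensors that adapt and that mix the samples of a source.

When precision is costly, (4) differs from (2) by the term $\sqrt{vx}$, which dominates for small $x$. The next lemma shows that this term can be realized.

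**Lemma 1.** *Let $0<v<\sigma^2$ and $x>0$. Samples of variance $\sigma^2$ can be sensed with mean total precision $1/v-1/\sigma^2$ per sample, and reproduced with distortion $v+x$, at rate $\rho(v,x)+1.2$. As $x\to0$ with $v$ fixed, the constant $1.2$ can be replaced by $\gamma_\infty+o(1)$, where*

$$\gamma_\infty=\tfrac12\log\big(2\pi e\sqrt{7/180}\big)<0.88.$$

*Proof.* The proof analyzes the stopping rule described next. See Appendix B. ∎

While a sample is being measured, its posterior mean moves as a Brownian motion, whose clock is the variance removed so far. The sensor first measures to nearly the nominal precision. It then continues until the posterior mean reaches a lattice of spacing $\Delta$, and reports the lattice point. Apart from rare cases in which a deadline intervenes, there is no quantization error.

The price is that the posterior variance fluctuates from sample to sample by an amount of order $\Delta^2$. Since equal precision is the best use of the energy, such fluctuations cost only their square. The familiar quantization loss $\Delta^2/12$ is thereby replaced by $7\Delta^4/(180v)$, at asymptotically the same entropy.

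**Remark 1.** Appendix A bounds the mutual information between the measurements and the estimates, for every subset of the sources. The lower bound therefore holds when the bit pipe is replaced by a memoryless channel without feedback, with the rate replaced by the capacity per source sample. The upper bound carries over by channel coding. A joint budget for sensing and transmission is handled by optimizing its division. In particular, for $a_k=0$, the joint formulation of [1] is also the exact limit, provided that each source is decoded from its own channel.

## IV. The Gain from Adaptive Sensing

In this section we assume that $a_k>0$ for all $k$. The constant costs $\epsilon_k\ge0$ are arbitrary. We first consider distortions near the floor and then the general case.

### A. The High-Resolution Case

Let $\Theta(E)$ be the least total fraction $\sum_k\theta_k$ among the designs that attain $D_\infty(E)$. It is positive, since $D_\infty(E)<D_{\max}$.

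**Proposition 2.** *Assume $a_k>0$ for all $k$, and fix $E>0$. If $D=D_\infty(E)+\eta$ and $\eta\downarrow0$, then*

$$R(D,E)=\Big(\frac{\Theta(E)}4+o(1)\Big)\log\frac1\eta,\qquad
R_{\rm fix}(D,E)=\Big(\frac{\Theta(E)}2+o(1)\Big)\log\frac1\eta.$$

*In particular, $R(D,E)/R_{\rm fix}(D,E)\to1/2$.*

*Proof.* The proof combines Proposition 1 with a compactness argument. See Appendix C. ∎

For one source with no constant cost, the bounds are explicit.

**Corollary 2.** *Let $Q=1$, $\epsilon_1=0$ and $\sigma_1^2=a_1=1$. Then $D_\infty(E)=1/(1+E)$ and, as $\eta\downarrow0$,*

$$-o(1)\ \le\ R\Big(\frac1{1+E}+\eta,\,E\Big)-\frac14\log\frac{E^2}{(1+E)\eta}\ \le\ \gamma_\infty+o(1).$$

Thus, at high rate, the optimal excess distortion is between $1-o(1)$ and $11.4$ times $\frac{E^2}{1+E}2^{-4R}$. The classical formula (2) gives $\frac E{1+E}2^{-2R}$ for the same energy. As an example, for $E=9$ and $\eta=10^{-4}$, formula (2) requires 6.57 bits per sample, while Lemma 1 guarantees 5.26.

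### B. The General Case

One might expect fixed sensing to remain optimal below some critical rate. There is no such rate.

**Proposition 3.** *Assume $a_k>0$ for all $k$. For every $E>0$ and every $D$ with $D_\infty(E)<D<D_{\max}$,*

$$R(D,E)<R_{\rm fix}(D,E).$$

*Two measurements per sample suffice for a strict improvement.*

*Proof.* The proof perturbs an optimal fixed sensor. See Appendix D. ∎

In the perturbation, a weak second measurement is taken with a probability that oscillates with the first estimate. This puts a ripple on the density of the final estimate and makes it easier to compress. The energy penalty does not depend on the frequency of the ripple, while the leading term of the rate saving grows as its fourth power. The resulting gain may be very small.

## V. Correlated Sources

We now let the source be a sequence of $n$ independent zero-mean Gaussian vectors in $\mathbb R^Q$, whose common covariance matrix has eigenvalues $\sigma_1^2,\dots,\sigma_Q^2>0$. The sensor may measure along any unit vector of $\mathbb R^{nQ}$. Its energy is $\frac1n\mathbb E[\epsilon r+a\sum_js_j]$, where $r$ is the dimension of the span of all its measurement vectors.

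Denote the resulting rate-distortion function by $R_{\rm mix}(D,E)$. Measuring in the Karhunen–Loève basis shows that $R_{\rm mix}\le R$, where $R$ refers to the parallel model with $\epsilon_k=\epsilon$ and $a_k=a$.

**Proposition 4.**

1. *If $a=0$, then $R_{\rm mix}(D,E)=R(D,E)$. It is optimal to measure the strongest Karhunen–Loève components non-adaptively and to apply reverse water-filling.*
2. *If $\epsilon=0$ and $a>0$, let $v$ solve $a\sum_k(1/v-1/\sigma_k^2)^+=E$, and let $K$ be the number of eigenvalues above $v$. Then the distortion floor is $D_\infty(E)=\sum_k\min(\sigma_k^2,v)$ and, as $\eta\downarrow0$,*

$$R_{\rm mix}(D_\infty(E)+\eta,E)=\frac K4\log\frac1\eta+O(1).$$

*Proof.* See Appendix E. ∎

For memoryless vector sources, the first part shows that a limit of the kind found in [7] also binds adaptive samplers. The second part shows that mixing different sources does not improve the high-resolution law.

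## VI. Conclusions

We bounded the rate-distortion function of parallel Gaussian sources under adaptive linear sensing to within 1.2 bits per sensed sample. Whether adaptation helps depends on what the energy pays for. If it pays only for access to the samples, fixed fractional sampling is optimal. If it also pays for precision on every source, fixed sensing is never optimal at a nontrivial distortion, and it needs twice the optimal rate at high resolution.

We have not determined the exact function when precision is costly; in Corollary 2, a gap of 0.88 bit remains. Also open are correlated sources with both costs present, non-Gaussian sources, and models that charge for each threshold comparison.

## Appendix A: Proof of the Lower Bound in Proposition 1

### A. Overview of the Proof

Fix a code with finite distortion and energy. Under adaptive sensing, the posterior mean is a martingale that need not be Gaussian. We truncate and complete it to obtain a vector $G$ that is as hard to describe as a Gaussian vector. The distance from $G$ to the posterior mean is controlled by the spread of the eigenvalues of the posterior covariance, and the energy constraint limits this spread.

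We use the following form of the Donsker–Varadhan inequality. If $\Phi>0$ satisfies $\mathbb E[\Phi(W,z,U)\mid U]=1$ for every fixed $z$, then

$$I(W;Z\mid U)\ge\mathbb E\log\Phi(W,Z,U).\tag{6}$$

### B. A Truncation Lemma

For a symmetric matrix $A$, let $\operatorname{tr}A^+$ be the sum of its positive eigenvalues.

**Lemma 2.** *Let $0=\Gamma_0\preceq\Gamma_1\preceq\dots\preceq\Gamma_N$ be symmetric matrices with $(\Gamma_j-\Gamma_{j-1})\Gamma_{j-1}=0$. Let $g_j\in\operatorname{range}\Gamma_j$ and $S=\sum_jg_jg_j^T$. There are decompositions $g_j=b_j+e_j$, with $b_j$ a Borel function of $(g_i,\Gamma_i)_{i\le j}$, such that*

$$C_j:=\Gamma_j-\sum_{i\le j}b_ib_i^T\succeq0\quad\text{for all }j,$$

$$\sum_j\|e_j\|^2\le\operatorname{tr}(S-\Gamma_N)^+,\qquad\operatorname{tr}C_N\le\operatorname{tr}(\Gamma_N-S)^+.\tag{7}$$

*Moreover, $b_j=0$ whenever $g_j=0$.*

*Proof.* At step $j$, put $C=C_{j-1}+\Gamma_j-\Gamma_{j-1}$, so that $0\preceq C\preceq\Gamma_j$. The function $f(\lambda)=g_j^TC(C+\lambda I)^{-2}g_j$ is continuous and nonincreasing for $\lambda>0$, and tends to zero at infinity. There are two cases.

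- If $f(0+)\le1$, let $b_j$ be the orthogonal projection of $g_j$ onto the range of $C$. Then $Ce_j=0$ and $b_j^Te_j=0$.
- Otherwise, take the unique $\lambda>0$ with $f(\lambda)=1$, and let $b_j=C(C+\lambda I)^{-1}g_j$. Then $e_j=\lambda(C+\lambda I)^{-1}g_j$, so $Ce_j=\lambda b_j$ and $b_j^Te_j=\lambda$.

In both cases $b_j\in\operatorname{range}C$ and $b_j^TC^\dagger b_j\le1$, where $C^\dagger$ is the pseudoinverse. Hence $C_j=C-b_jb_j^T\succeq0$. In both cases we also have $C_je_j=0$ and $b_j^Te_j\ge0$.

Since $e_j\in\operatorname{range}\Gamma_j$, every later increment $\Gamma_l-\Gamma_{l-1}$ annihilates $e_j$. Therefore $0\le e_j^TC_Ne_j\le e_j^TC_je_j=0$, and every $e_j$ lies in $\ker C_N$.

Let $\Pi$ be the orthogonal projection onto $\ker C_N$. From the identity

$$S-\Gamma_N=-C_N+\sum_j\big(e_je_j^T+e_jb_j^T+b_je_j^T\big)$$

we obtain

$$\operatorname{tr}\Pi(S-\Gamma_N)=\sum_j\big(\|e_j\|^2+2b_j^Te_j\big),\qquad\operatorname{tr}(I-\Pi)(\Gamma_N-S)=\operatorname{tr}C_N.$$

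Since $\operatorname{tr}\Pi' A\le\operatorname{tr}A^+$ for every orthogonal projection $\Pi'$, (7) follows. ∎

### C. The Design Associated with a Code

Let $\mathcal F_j$ be generated by $(U,Y_1,\dots,Y_j)$. Given $\mathcal F_j$, the sources are independent and Gaussian. Fix a source and drop its index. Let $m_j$ and $V_j$ be its posterior mean and covariance. Let $P_j$ be the orthogonal projection onto the span of the vectors used on it up to step $j$.

The Gaussian update formulas give

$$m_j=\sum_{i\le j}g_i\xi_i,\qquad V_j=\sigma^2I-\sum_{i\le j}g_ig_i^T.\tag{8}$$

Here $\xi_j$ is the normalized innovation of $Y_j$, which is standard Gaussian given $\mathcal F_{j-1}$. If the source is measured at step $j$, then

$$g_j=\frac{V_{j-1}h_j}{(h_j^TV_{j-1}h_j+1/s_j)^{1/2}}.$$

If it is not measured, or if the denominator vanishes, then $g_j=0$. Both $g_j$ and $P_j$ are $\mathcal F_{j-1}$-measurable, and $g_j\in\operatorname{range}P_j$ by induction.

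Write $m,V,P$ for the final values, $r=\operatorname{rank}P$ and $\bar r=\mathbb Er$. Set $\theta=\bar r/n$. A source with $\bar r=0$ has distortion at least $\sigma^2$ and needs no further treatment, so assume $\bar r>0$.

Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $V$ on the range of $P$. The other eigenvalues equal $\sigma^2$. If $a=0$, put $v=0$. If $a>0$, then $V^{-1}=\sigma^{-2}I+\sum s_jh_jh_j^T$, with the sum over the measurements of this source. We then define $v\in(0,\sigma^2)$ by

$$\frac1v=\frac1{\bar r}\,\mathbb E\sum_{i\le r}\frac1{\lambda_i}=\frac1{\sigma^2}+\frac1{\bar r}\,\mathbb E\sum s_j.\tag{9}$$

Finally, put

$$\bar\lambda=\frac1{\bar r}\,\mathbb E\sum_{i\le r}\lambda_i,\qquad d=\frac1{\bar r}\,\mathbb E\|m-P\hat X\|^2,\qquad x=\bar\lambda-v+d.$$

Jensen's inequality gives $\bar\lambda\ge v$, so $x\ge0$.

By (9), the design $(\theta,v,x)$ has the same energy as the code. Since $Pm=m$,

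$$\mathbb E\|X-\hat X\|^2=\mathbb E\operatorname{tr}V+\mathbb E\|m-\hat X\|^2\ge(n-\bar r)\sigma^2+\bar r(v+x).$$

The design is therefore feasible for the distortion and energy of the code.

### D. Gaussian Completion

Put $t=\sigma^2-v>0$. Apply Lemma 2, along each sample path, with $\Gamma_j=tP_j$. The vectors $b_j$ and $e_j$ are $\mathcal F_{j-1}$-measurable. Let $\zeta$ be a standard Gaussian vector independent of everything else, drawn separately for each source, and set

$$G_j=\sum_{i\le j}b_i\xi_i,\qquad G=G_N+C_N^{1/2}\zeta.$$

Then $G\in\operatorname{range}P$ and $\mathbb E\|G\|^2=\mathbb E\operatorname{tr}\Gamma_N=t\bar r$. We claim that

$$\mathbb E\|G-P\hat X\|^2\le\bar r\,(x+\sqrt{vx}).\tag{10}$$

We have

$$G-P\hat X=(m-P\hat X)-\sum_je_j\xi_j+C_N^{1/2}\zeta,$$

and the last term is orthogonal in $L^2$ to the others. By (8), the matrix $S-\Gamma_N$ has eigenvalues $v-\lambda_i$ on the range of $P$ and vanishes on its complement. If $v=0$, then (7) forces every $e_j$ to vanish and gives $\mathbb E\operatorname{tr}C_N\le\bar r\bar\lambda$. This proves (10) in that case.

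If $v>0$, then for every $\beta>0$, (7) gives

$$\mathbb E\|G-P\hat X\|^2\le(1+\beta)\bar rd+\mathbb E\sum_{i\le r}\Big[(\lambda_i-v)^++\Big(1+\frac1\beta\Big)(v-\lambda_i)^+\Big].\tag{11}$$

Let $c=v(1+\frac1{2\beta})$. For all $\lambda>0$,

$$(\lambda-v)^++\Big(1+\frac1\beta\Big)(v-\lambda)^+\le\lambda-v+\beta\frac{(c-\lambda)^2}\lambda.\tag{12}$$

This is clear for $\lambda\ge v$. For $\lambda<v$, write $c-\lambda=\frac cv(v-\lambda)+\frac\lambda{2\beta}$. The inequality of arithmetic and geometric means then gives $\beta(c-\lambda)^2/\lambda\ge(2+1/\beta)(v-\lambda)$, which is (12).

By (9), the right side of (12), summed over the $\lambda_i$ and averaged, equals

$$\bar r\Big[\bar\lambda-v+\beta\Big(\bar\lambda-2c+\frac{c^2}v\Big)\Big]=\bar r\Big[(1+\beta)(\bar\lambda-v)+\frac v{4\beta}\Big].$$

Hence the right side of (11) is at most $\bar r[(1+\beta)x+v/(4\beta)]$. Taking the infimum over $\beta$ proves (10).

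### E. Bounding the Rate

Fix $\delta>0$ and $z\in\mathbb R^n$. For $y\in\operatorname{range}P_j$, define

$$F_j(y,z)=\Big(\frac t\delta\Big)^{\operatorname{rank}(P_j)/2}\exp\Big(\frac{\|y\|^2}{2t}-\frac{\|y-P_jz\|^2}{2\delta}\Big).$$

This is the ratio of the densities of $\mathcal N(P_jz,\delta P_j)$ and $\mathcal N(0,tP_j)$. Let $\Lambda_j$ be the integral of $F_j(\cdot,z)$ against $\mathcal N(G_j,C_j)$. Then $\Lambda_0=1$.

The sequence $\Lambda_j$ is a martingale. Indeed, averaging over $\xi_j$ turns $\mathcal N(G_j,C_j)$ into

$$\mathcal N\big(G_{j-1},\,C_{j-1}+t(P_j-P_{j-1})\big).$$

If $P_j=P_{j-1}$, this gives $\Lambda_{j-1}$ at once. Otherwise, the new coordinate is an independent $\mathcal N(0,t)$ variable under this law. The function $F_j$ is $F_{j-1}$ times a density ratio in the new coordinate, and that ratio integrates to one.

Each step changes the martingale of at most one source, and that source is determined by $\mathcal F_{j-1}$. So the product of these martingales over any set $\mathcal K$ of sources is again a martingale. For all fixed vectors $z_k$, we obtain

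$$\mathbb E\Big[\prod_{k\in\mathcal K}F_N^{(k)}(G^{(k)},z_k)\,\Big|\,U\Big]=1.$$

Apply (6), with $W$ consisting of $Y^N$ and the vectors $\zeta$. The latter are independent of $(U,Y^N,\hat X)$, so they do not change the mutual information. If $\delta>x+\sqrt{vx}$, then (10) and $\mathbb E\|G\|^2=t\bar r$ give

$$\mathbb E\ln F_N(G,\hat X)\ge\frac{\bar r}2\ln\frac t\delta.$$

Omit the sources with $\rho_k=0$, and let each $\delta$ decrease to $x+\sqrt{vx}$. This yields

$$I\big(Y^N;(\hat X_k)_{k\in\mathcal K}\mid U\big)\ge n\sum_{k\in\mathcal K}\theta_k\,\rho_k(v_k,x_k).$$

For the set of all sources, the left side is at most $nR$. ∎

## Appendix B: Proof of Lemma 1

If $x\ge v/16$, then $x+\sqrt{vx}\le5x$. The fixed rate (2) is then at most $\rho+\frac12\log5<\rho+1.2$. We therefore assume $x<v/16$.

### A. The Stopping Rule

Suppose that one sample is measured repeatedly, so that its posterior variance takes prescribed values $\sigma^2-\tau_1>\sigma^2-\tau_2>\cdots$. By (8), its posterior means are distributed as $B(\tau_1),B(\tau_2),\dots$, where $B$ is a standard Brownian motion. Stopping at posterior variance $V$ uses total precision $1/V-1/\sigma^2$. We first describe the rule in continuous time.

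Choose $u,\Delta>0$ with $\tau_0=\sigma^2-u-\Delta^2/6\ge0$. From the seed, draw a dither $\Omega$ uniform on $[0,\Delta)$, independently for each sample. Let $\tau_0+T$ be the first time after $\tau_0$ at which $B$ lies in $\Omega+\Delta\mathbb Z$.

The position $z$ of $B(\tau_0)$ within its lattice cell is uniform on $(0,\Delta)$. With $y=z(\Delta-z)$, the exit time has conditional moments $\mathbb E[T\mid z]=y$ and $\mathbb E[T^2\mid z]=y(\Delta^2+y)/3$. These are the solutions of $f''=-2$ and $f''=-4y$ that vanish at both endpoints. Averaging over $z$ gives

$$\mathbb ET=\frac{\Delta^2}6,\qquad\operatorname{Var}T=\frac{7\Delta^4}{180}.$$

The sensor stops at time $\tau_0+\min(T,\Delta^2/6+u/3)$ and reports $\hat X=B(\tau_0+T)$. If the deadline comes first, it generates this value by unbiased random rounding to the two ends of the cell.

Put $w=(T-\Delta^2/6)/u$, which has mean zero, and $q=2\,\mathbb E(w-\frac13)^+$. The final posterior variance is $V=u(1-\min(w,\frac13))$, which has mean $u(1+q/2)$. By optional stopping, the rounding error has mean square $uq/2$, and $\mathbb E\hat X^2=\sigma^2-u$. The distortion is therefore $u(1+q)$.

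The density of $\hat X$ at $\omega+l\Delta$, for $\omega\in[0,\Delta)$ and integer $l$, is $\Pr[\hat X=\omega+l\Delta\mid\Omega=\omega]/\Delta$. Hence

$$H(\hat X\mid\Omega)=h(\hat X)-\log\Delta\le\frac12\log\frac{2\pi e\,\mathbb E\hat X^2}{\Delta^2}=\frac12\log\frac{2\pi e(\sigma^2-u)}{\Delta^2}.\tag{13}$$

A fixed-length block code of any larger rate conveys the reports with vanishing failure probability. On failure the destination outputs zero, which adds $o(1)$ to the distortion by the Cauchy–Schwarz inequality.

To use finitely many measurements, observe $B$ on a dyadic grid between $\tau_0$ and the deadline. Stop at the first grid time at which $B$ is outside its initial cell, and report the endpoint on that side. If there is no such time, round at the deadline as before.

Brownian motion crosses a level immediately after reaching it. So the stopping time and the report converge almost surely as the grid is refined. The mean precision, the distortion and $\mathbb E\hat X^2$ converge by dominated convergence. The inequality in (13) holds for every grid, so the continuous-time performance is achieved in the limit.

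### B. Choosing the Parameters

Let $\kappa=\frac32\mathbb Ew^2=7\Delta^4/(120u^2)$. The law of $w$ depends only on $\kappa$, and $q$ is a continuous function of $\kappa$. For every real $w$,

$$\frac1{1-\min(w,\frac13)}+2\big(w-\tfrac13\big)^+\le1+w+\tfrac32w^2,\qquad2\big(w-\tfrac13\big)^+\le\tfrac32w^2.$$

For $w\le\frac13$, the first inequality follows from $\frac1{1-w}=1+w+\frac{w^2}{1-w}$. For $w\ge\frac13$, its left side is the tangent to its right side at $\frac13$. The second inequality follows from $(w-\frac23)^2\ge0$. Taking expectations gives

$$u\,\mathbb E[1/V]\le1+\kappa-q,\qquad0\le q\le\kappa.$$

Given $\kappa$, choose $u=v(1+\kappa-q)\ge v$ and $\Delta^2=u\sqrt{120\kappa/7}$. Then $\mathbb E[1/V]\le1/v$, as required. The distortion is

$$v(1+\kappa-q)(1+q)\le v(1+\kappa/2)^2,$$

which is at most $v+x$ whenever $\kappa\le\kappa^*:=2(\sqrt{1+x/v}-1)$.

Suppose first that $\tau_0\ge0$ at $\kappa=\kappa^*$. Since $x<v/16$, we have $\kappa^*\ge x/(1.016v)$ and $x+\sqrt{vx}\le1.25\sqrt{vx}$. The rate (13) is thus at most

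$$\rho(v,x)+\frac12\log\Big(1.25\cdot2\pi e\sqrt{\tfrac{7\cdot1.016}{120}}\Big)<\rho(v,x)+\frac12\log5.2<\rho(v,x)+1.2.$$

Suppose instead that $\tau_0<0$ at $\kappa^*$. Since $\tau_0\to\sigma^2-v>0$ as $\kappa\to0$, some smaller positive $\kappa$ gives $\tau_0=0$. Then $\sigma^2-u=\Delta^2/6$, and the bound (13) equals $\frac12\log(\pi e/3)<0.76$.

For the last claim, let $\kappa\to0$. Since $T$ has finite moments of all orders, $q=o(\mathbb Ew^2)$ and

$$\mathbb E\frac1{1-\min(w,\frac13)}=1+(1+o(1))\,\mathbb Ew^2.$$

Choose $u/v$ equal to this expectation, so that $\mathbb E[1/V]=1/v$. The excess distortion is then $x=(1+o(1))\,7\Delta^4/(180v)$. Substituting into (13) gives the constant $\gamma_\infty$. ∎

## Appendix C: Proof of Proposition 2 and Corollary 2

### A. The Optimal Fixed Sensor

A *split design* divides the sensed part of each source into at most four portions. Each portion has its own $(\theta,v,x)$, and the fractions of each source sum to at most one. Energy and distortion are added over portions as in (3). We claim that

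$$R_{\rm fix}(D,E)=\min\sum_{\text{portions}}\theta\,\rho^{\rm fix}(v,x),\tag{14}$$

where the minimum is over feasible split designs. Achievability follows from (2) by time sharing.

For the converse, condition on $U$. Each posterior covariance is then deterministic. In its eigenbasis, the posterior mean has independent $\mathcal N(0,\sigma^2-\lambda_i)$ components. Let $d_i$ be the conditional mean squared error with which component $i$ is reproduced. The converse for independent Gaussian variables [18] gives

$$nR\ge\mathbb E\sum\rho^{\rm fix}(\lambda_i,d_i),$$

with the sum over the sensed directions of all sources. Direction $i$ costs energy $\epsilon+a(1/\lambda_i-1/\sigma^2)$ and contributes distortion $\lambda_i+d_i$. For each source, the average of these triples of rate, energy and distortion is a convex combination of four of them, by Carathéodory's theorem. This gives a feasible split design.

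To see that the minimum exists, describe a portion by $\theta$, by $p=\theta(1/v-1/\sigma^2)$ and by its rate $R'$. Its energy is $\epsilon\theta+ap$, and the most by which it can lower the distortion is

$$\frac{\theta p\sigma^4}{\theta+p\sigma^2}\big(1-2^{-2R'/\theta}\big).\tag{15}$$

Both (15) and its first factor extend continuously by zero to $\theta=0$. Since $a>0$, the energy constraint confines $(\theta,p)$ to a compact set. The rates are bounded along a minimizing sequence, so the minimum is attained.

The first factor in (15) is concave and homogeneous in $(\theta,p)$, so merging the portions of a source does not decrease its sum. Hence split designs give the same $D_\infty(E)$ and $\Theta(E)$ as designs.

### B. The High-Resolution Limit

For the upper bounds, take a design that attains $D_\infty(E)$ with total fraction $\Theta(E)$, and set $x_k=\eta/Q$. Then apply (5) and (2).

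For the lower bounds, take any sequence $\eta\to0$ and any feasible designs or split designs. Setting all $x$ to zero cannot bring the distortion below $D_\infty(E)$, so $\sum\theta x\le\eta$. Every subsequence has a further subsequence along which all pairs $(\theta,p)$ converge, and the limit attains $D_\infty(E)$.

The portions with $\theta p>0$ in the limit have total fraction at least $\Theta(E)$, because the others can be discarded. On these portions, $\sigma^2-v$ is bounded away from zero and $x=O(\eta)$. Therefore

$$\rho\ge\tfrac14\log\tfrac1\eta-O(1),\qquad\rho^{\rm fix}\ge\tfrac12\log\tfrac1\eta-O(1).$$

Together with (5) and (14), this proves Proposition 2.

In Corollary 2, the distortion at $x=0$ is $1-\theta p/(\theta+p)$, with $p\le E$. Its minimum is $1/(1+E)$. Feasibility forces $\theta=1-O(\eta)$, $v\to1/(1+E)$ and $x\le\eta(1+O(\eta))$. The lower bound now follows from (5). The upper bound is Lemma 1 with $v=1/(1+E)$ and $x=\eta$. ∎

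## Appendix D: Proof of Proposition 3

Rates in this appendix are in nats, and $\varphi_s$ is the $\mathcal N(0,s)$ density.

Since $D_\infty(E)<D<D_{\max}$, a minimizer of (14) has a portion with $\theta>0$ and $0<x<t:=\sigma^2-v$. It suffices to serve this portion with the same mean precision and distortion at a rate below $\frac12\ln(t/x)$.

### A. The Perturbation

Fix $\omega>0$, and let $\alpha>0$ be small. Define $u>v$ by $u=v+\alpha^2/u$. Then

$$\frac12\Big(\frac1{u+\alpha}+\frac1{u-\alpha}\Big)=\frac1v,\qquad u-v\le\frac{\alpha^2}v.$$

Measure each sample down to posterior variance $u+\alpha$, and call the posterior mean $m_0$. With probability $(1-\sin\omega m_0)/2$, measure it again, down to posterior variance $u-\alpha$. By symmetry this happens with overall probability $1/2$, so the mean precision is unchanged.

Let $m$ be the final posterior mean, and put $t_1=\sigma^2-u$. The second measurement adds an independent $\mathcal N(0,2\alpha)$ increment. Hence $\mathbb Em^2=t_1$ and

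$$A:=\mathbb E\sin\omega m=\tfrac14\big(1-e^{-\omega^2\alpha}\big)\big(1-e^{-2\omega^2(t_1-\alpha)}\big).\tag{16}$$

The mean posterior variance is $u$. It remains to describe the i.i.d. variables $m$ with distortion $d=x-(u-v)$.

### B. The Rate Saving

Let $R_m$ be the rate-distortion function of $m$. We show that, for small $\alpha$,

$$R_m(d)\le\tfrac12\ln(t_1/d)-A^2/4.\tag{17}$$

Let $-\lambda\le0$ be the slope of a supporting line to the convex function $R_m$ at $d$. Write $\delta=1/(2\lambda)\in(0,\infty]$. Fix numbers $0<d_-<x<d_+<t$ that do not depend on $\alpha$.

Suppose first that $\delta\notin[d_-,d_+]$, and let $d'$ be the endpoint on the side of $\delta$. The supporting line and the Gaussian upper bound $R_m(d')\le\frac12\ln(t_1/d')$ give

$$R_m(d)\le\frac12\ln\frac{t_1}{d'}+\frac{d'-d}{2d'}=\frac12\ln\frac{t_1}d-\frac12\Big(\frac d{d'}-1-\ln\frac d{d'}\Big).$$

As $\alpha\to0$, the last bracket tends to a positive limit and $A\to0$. So (17) holds in this case.

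Suppose now that $\delta\in[d_-,d_+]$. For any probability density $\nu$, the test channel proportional to $\nu(z)e^{-\lambda(m-z)^2}$ gives

$$R_m(d)+\lambda d\le-\mathbb E\ln\int e^{-\lambda(m-z)^2}\nu(z)\,dz.\tag{18}$$

Take

$$\nu(z)=\varphi_{t_1-\delta}(z)\Big(1+\mu\sin\frac{\omega t_1z}{t_1-\delta}\Big),\qquad\mu=\frac A2\exp\frac{\omega^2t_1\delta}{2(t_1-\delta)}.$$

For small $\alpha$ we have $\mu\le1$, uniformly in $\delta\in[d_-,d_+]$, so $\nu$ is a density. Gaussian convolution gives

$$(\nu*\varphi_\delta)(m)=\varphi_{t_1}(m)\big(1+\tfrac A2\sin\omega m\big).$$

Using $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, (18) yields

$$R_m(d)\le\frac12\ln\frac{t_1}\delta+\frac12-\frac d{2\delta}-\frac{A^2}4\le\frac12\ln\frac{t_1}d-\frac{A^2}4.$$

This proves (17).

Finally, for small $\alpha$,

$$\frac12\ln\frac{t_1}d\le\frac12\ln\frac tx+\frac{\alpha^2}{vx},\qquad\frac{A^2}4=\frac{\omega^4(1-e^{-2\omega^2t})^2}{64}\,\alpha^2\,(1+o(1)),$$

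where the second relation follows from (16). Choose $\omega$ so large that the coefficient of $\alpha^2$ in the second relation exceeds $1/(vx)$, and then choose $\alpha$ small. ∎

## Appendix E: Proof of Proposition 4

Let $X\in\mathbb R^{nQ}$ be the whole source block and $\Sigma$ its covariance. For a symmetric matrix $M$ and a subspace $\mathcal H$, write $M_{\mathcal H}$ for the compression of $M$ to $\mathcal H$. Rates are again in nats.

### A. Free Precision

We may assume that $D<D_{\max}$. We may also assume that the measurements are noiseless, since noise can be simulated from the seed.

Let $\tilde X=\Sigma^{-1/2}X$. After sensing, $\tilde X$ has posterior law $\mathcal N(m,I-P)$. Here $P$ projects onto a random subspace $\mathcal H$ of dimension $r$, and $m=P\tilde X$. Let $y$ be the conditional mean of $\tilde X$ given the index and $U$. Then

$$\mathbb E\,mm^T=\mathbb EP,\qquad\mathbb E\,my^T=\mathbb E\,yy^T,\qquad\mathbb E\,y^T\Sigma y\ge n(D_{\max}-D).\tag{19}$$

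Fix $\delta>0$, and let $M=\max(\Sigma/\delta,I)$, with the maximum taken on eigenvalues. For fixed $z$, consider the ratio of the densities of $\mathcal N(z,M^{-1})$ and $\mathcal N(0,I)$ at $\tilde X$. Its posterior expectation $\Lambda(z)$ has mean one given $U$. Moreover, $\Lambda(z)$ is the ratio at $m$ of the two marginal densities on $\mathcal H$.

The quadratic form of a Gaussian marginal is the minimum of the full form over the remaining coordinates. Also, $\det(M^{-1})_{\mathcal H}=\det M_{\mathcal H^\perp}/\det M$. Therefore

$$2\ln\Lambda(z)\ge\|m\|^2+\ln\det M-\ln\det M_{\mathcal H^\perp}-(m-z)^TM(m-z).$$

Apply (6) with $Z=y$, and use (19) and $M\succeq\Sigma/\delta$. With $\psi(\mu)=\mu-1-\ln\mu$, we obtain

$$\frac{n(D_{\max}-D)}\delta-2nR\le\mathbb E\big[\operatorname{tr}\psi(M)-\operatorname{tr}\psi(M_{\mathcal H^\perp})\big]\le\mathbb E\sum_{i\le r}\psi(\mu_i).\tag{20}$$

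Here $\mu_1\ge\mu_2\ge\dots\ge1$ are the eigenvalues of $M$. The last step uses Cauchy interlacing and the fact that $\psi$ increases on $[1,\infty)$.

Let the fractions $\theta_k$ fill the largest variances first, with total $\min(Q,E/\epsilon)$. The sum in (20), interpolated linearly, is concave and nondecreasing in $r$. By Jensen's inequality and the energy constraint, its expectation is at most

$$n\sum_k\theta_k\Big[\frac{(\sigma_k^2-\delta)^+}\delta-\ln^+\frac{\sigma_k^2}\delta\Big].$$

Choose $\delta$ so that $\sum_k\theta_k(\sigma_k^2-\delta)^+=D_{\max}-D$. Then (20) gives $R\ge\frac12\sum_k\theta_k\ln^+(\sigma_k^2/\delta)$. This is the rate of reverse water-filling on these fractions.

### B. No Constant Cost

Let $m$ and $V$ be the posterior mean and covariance of $X$. Let $\mathcal A$ be the span of the $nK$ eigenvectors of $\Sigma$ with eigenvalue above $v$.

Form an orthonormal basis from eigenvectors of $V_{\mathcal A}$ and eigenvectors of $\Sigma$ in $\mathcal A^\perp$. Let $\lambda_i$ be the diagonal entries of $V$ in this basis. Put $v_i=v$ on $\mathcal A$, and let $v_i$ be the corresponding eigenvalue of $\Sigma$ on $\mathcal A^\perp$.

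Since $1/\lambda_i\le(V^{-1})_{ii}$ and $\operatorname{tr}V^{-1}=\operatorname{tr}\Sigma^{-1}+\sum_js_j$, the energy constraint gives $\mathbb E\sum_i1/\lambda_i\le\sum_i1/v_i$. Hence

$$\mathbb E\sum_i(\lambda_i-v_i)\ge\mathbb E\sum_i\Big[\lambda_i+\frac{v^2}{\lambda_i}-v_i-\frac{v^2}{v_i}\Big]\ge\mathbb E\sum_{i\in\mathcal A}\frac{(\lambda_i-v)^2}{\lambda_i}.\tag{21}$$

The terms outside $\mathcal A$ are nonnegative because $\lambda_i\le v_i\le v$ there. Inequality (21) identifies the distortion floor, which a fixed sensor approaches.

Now let the distortion exceed the floor by at most $\eta$. Then $\mathbb E\|m-\hat X\|^2\le n\eta$. Also, (21) and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_{i\in\mathcal A}|\lambda_i-v|\le n\sqrt{\eta D_{\max}}.$$

The representation (8) holds with $\Sigma$ in place of $\sigma^2I$. Apply Lemma 2 on $\mathcal A$ to the projections of the $g_j$, with $\Gamma_j=\Gamma:=\Sigma_{\mathcal A}-vI\succ0$ for all $j\ge1$. In this case $S-\Gamma=vI-V_{\mathcal A}$.

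Define $G$ as in Appendix A-D. Averaging over $\xi_j$ turns $\mathcal N(G_j,C_j)$ into $\mathcal N(G_{j-1},C_j+b_jb_j^T)$. Doing so for $j=N,\dots,1$ shows that $G\sim\mathcal N(0,\Gamma)$ given $U$.

Let $m_{\mathcal A}$ and $\hat X_{\mathcal A}$ be the projections onto $\mathcal A$. By (7), $\mathbb E\|G-m_{\mathcal A}\|^2\le n\sqrt{\eta D_{\max}}$. Thus

$$\mathbb E\|G-\hat X_{\mathcal A}\|^2\le2n\big(\eta+\sqrt{\eta D_{\max}}\big).$$

The Shannon lower bound now gives

$$R\ge\frac1nI(G;\hat X\mid U)\ge\frac12\sum_{k:\,\sigma_k^2>v}\ln\frac{K(\sigma_k^2-v)}{2(\eta+\sqrt{\eta D_{\max}})}=\frac K4\ln\frac1\eta-O(1).$$

The matching upper bound is (5), with $\theta_k=1$, $v_k=v$ and $x_k=\eta/K$ on these $K$ components. ∎
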